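# Strong consistency of a simulated Bayesian estimator without polynomial tuning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Bayesian estimation for an ergodic Markov chain whose transitions can be simulated but whose transition density is unavailable. Kohatsu-Higa, Vayatis and Yasuda replace this density by a kernel estimate and bound the resulting error in the posterior expectation by $\Xi/\sqrt N$ almost surely. Their tuning takes more than $N^3$ simulated paths, of $\sqrt N$ steps each, for each of the $N$ observations. We replace the logarithm of the kernel estimate by an explicit polynomial in the kernel weights, whose mean is maximized exactly at the true parameter. Two paths per observation, a fixed bandwidth and a bounded expected number of steps then give strong consistency at the iterated logarithm rate. If the number of paths diverges, however slowly, the exact posterior is recovered in probability. A power of $\ln\ln N$ paths makes the error $o(N^{-1/2})$ almost surely, in every dimension. We also prove that no method using the simulator as a black box can guarantee the bound $\Xi/\sqrt N$ with $o(\ln\ln N)$ simulations per observation.

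## 1 Introduction

Let $Y_0,\dots,Y_N$ be observations of a stationary Markov chain with transition density $p_\theta$ and invariant density $\mu_\theta$. Given a prior density $\pi$, we want to compute

$$E_N[f]:=\int f\,d\Pi_N,\qquad \Pi_N(d\theta)\propto\mu_\theta(Y_0)\prod_{i=1}^Np_\theta(Y_{i-1},Y_i)\,\pi(\theta)\,d\theta. \tag{1.1}$$

For a discretely observed diffusion, $p_\theta$ usually has no closed form, but approximate transitions are easy to simulate.

Kohatsu-Higa, Vayatis and Yasuda [16] (the full version is [17]) substitute for $p_\theta$ a Gaussian kernel estimate $\hat p_\theta$ with bandwidth $h$, computed from $n$ paths of an $m$-step scheme. For scalar data and a scalar parameter, Theorems 2.5 and 5.14 of [16] bound the resulting error in $E_N[f]$ by $\Xi/\sqrt N$ almost surely, where $\Xi$ is a finite random variable. The tuning, described in Remarks 2.4 and 5.15 there, is

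$$m\asymp\sqrt N,\qquad h\asymp N^{-\alpha_2},\qquad n\asymp N^{\alpha_1},\qquad \alpha_2\ge\tfrac14,\quad \alpha_1>1+8\alpha_2+c, \tag{1.2}$$

where $c>0$ depends on the model. One evaluation of the likelihood therefore costs more than $N^{9/2}$ steps.

Polynomial tuning is usual for simulated likelihoods. Smoothing, discretizing and taking the logarithm of a noisy estimate each produce a bias, and these biases add up over the $N$ terms. See Fermanian and Salanié [9] and Kristensen and Shin [19] for kernel likelihoods, Kristensen and Salanié [18] for corrections of the leading bias, and Beskos et al. [2] for diffusions that can be simulated exactly.

Other criteria avoid some of these biases. Simulated moments (McFadden [20]) and kernel scores (Briol et al. [6], Pacchiardi et al. [24]) can be estimated without bias from a fixed number of draws, but they do not in general reproduce $\Pi_N$. Efficiency in law is known for some simulation-based minimum distance estimators (Gallant and Long [12], Gach and Pötscher [11]). Simulated score methods, for which see Mendes [21], use a complete-data density and conditional draws of latent variables. We know of no earlier result that obtains the almost sure bound of [16] from a subpolynomial number of forward simulations per observation.

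Here we modify the simulated log-likelihood so that none of the three effects moves the maximizer of its mean. The parameters $h$ and $m$ are then chosen from $n$ alone. For scalar data, $n\approx(\ln\ln N)^3$ gives

$$\big|E_N[f]-\hat E_N[f]\big|=o(N^{-1/2})\quad\text{a.s.},$$

at an expected cost of $O(N(\ln\ln N)^9)$ steps per evaluation. Our results concern the modified estimator, and we make no claim that (1.2) can be dropped for the original one.

Several ingredients are borrowed. Adding kernel noise to the observation is the device of noisy ABC (Dean et al. [7]). The mean of our criterion is a Bregman scoring rule (Gneiting and Raftery [14]). Unbiased estimation of polynomial scoring rules from samples was studied for discrete models by Kimpara et al. [15], and harmonic numbers are used to estimate log-probabilities by van Opheusden et al. [23]. We remove the discretization bias by the randomization of Rhee and Glynn [25], applied to the antithetic scheme of Giles and Szpruch [13]. The normal approximation of $\Pi_N$ itself is classical (Borwanker et al. [4]). Our contribution is the criterion (2.1)–(2.3) and the proof that it recovers $\Pi_N$ under such a weak tuning.

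Section 2 defines the estimator and states the main theorem. Section 3 deduces the theorem from four estimates, which are proved in Section 4. Section 5 gives the lower bound on the number of simulations and the tuning for diffusions. The Appendix contains two martingale bounds.

## 2 Settings and Main Theorem

### 2.1 Settings

The parameter set $\Theta\subset\mathbb R^\nu$ is a compact box, and the true value $\theta_0$ is an interior point. We write $\nabla$ for the gradient in $\theta$, $\|\cdot\|_j$ for the norm of $C^j(\Theta)$, and $\|\cdot\|:=\|\cdot\|_3$.

**(i). (Observation process)** $(Y_i)_{i\ge0}$ is a Markov chain in $\mathbb R^d$ with transition density $p_{\theta_0}$ and initial law $\mu:=\mu_{\theta_0}$.

**(ii). (Model and approximating processes)** $X^y(\theta)$, $X^y_{(l)}(\theta)$ and $X'^{\,y}_{(l)}(\theta)$, $l\ge0$, are jointly measurable random fields on one probability space. The variable $X^y(\theta)$ has density $p_\theta(y,\cdot)$, and $X'^{\,y}_{(l)}(\theta)$ has the same law as $X^y_{(l)}(\theta)$. Only the approximations are simulated. Evaluating those of level at most $l$ at one point $(y,\theta)$ takes $O(2^l)$ steps. If exact simulation is possible, all the fields are taken equal.

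**(iii). (Kernel functionals)** For $n\ge1$ and $0<h\le1$, put $k(x):=e^{-|x|^2/(2h^2)}$ and $v:=\int k=(2\pi h^2)^{d/2}$. For $\mathbf x=(x_0,\dots,x_n)\in(\mathbb R^d)^{n+1}$ and $z\in\mathbb R^d$, set

$$L(\mathbf x,z):=\int_0^1\Big\{1-\prod_{j=1}^n\big(1-tk(x_j-z)\big)\Big\}\frac{dt}t,\qquad A(\mathbf x,z):=\int_0^1\prod_{j=1}^n\big(1-tk(x_j-z)\big)\,dt. \tag{2.1}$$

Both integrands are polynomials in $t$, so $L$ and $A$ are computed exactly in $O(n^2)$ operations.

**(iv). (Simulated log-likelihood)** Observation $i$ is assigned deterministic parameters $(n,h,m)=(n_i,h_i,m_i)$, with $m=2^{l_0}$ a power of two. Independently of each other, of the data and of the other indices, draw:

- a standard normal vector $U\in\mathbb R^d$;
- an integer $\Lambda\ge1$ with $P(\Lambda=l)=w_l\propto2^{-5l/4}$;
- $n+1$ copies of the family in (ii).

Start the copies at $y=Y_{i-1}$ and collect them in vectors $\mathbf X,\mathbf X_{(l)},\mathbf X'_{(l)}$, which are functions of $\theta$. Define

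$$F(\mathbf x):=L(\mathbf x,Y_i+hU)+A(\mathbf x,x_0+hU), \tag{2.2}$$

$$D_l:=\tfrac12\big\{F(\mathbf X_{(l)})+F(\mathbf X'_{(l)})\big\}-F(\mathbf X_{(l-1)}),\qquad \hat S_i:=F(\mathbf X_{(l_0)})+\frac{D_{l_0+\Lambda}}{w_\Lambda}. \tag{2.3}$$

Since $\sum_lw_l2^l<\infty$, evaluating $\hat S_i(\theta)$ takes $O(n_im_i)$ steps on average.

The estimator is

$$\hat E_N[f]:=\int f\,d\hat\Pi_N,\qquad \hat\Pi_N(d\theta)\propto\exp\Big\{\sum_{i=1}^N\hat S_i(\theta)\Big\}\pi(\theta)\,d\theta.$$

As in [16], the integral over $\theta$ is regarded as exact.

**Remark 2.1** **(i).** Let $\Sigma:=\sum_{j=1}^nk(x_j-z)$, which is $nv$ times the kernel density estimate at $z$. The product in (2.1) lies between $(1-t)^\Sigma$ and $e^{-t\Sigma}$. Hence $L=\ln\Sigma+\gamma+O(1/\Sigma)$ and $A=O(1/\Sigma)$ as $\Sigma\to\infty$, where $\gamma$ is Euler's constant. Where simulated points are plentiful, $F$ is therefore close to $\ln\hat p_\theta$ plus a constant.

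**(ii).** The estimator does not use $\mu_\theta$, and earlier terms are not resimulated when $N$ grows.

### 2.2 Main Theorem

Put $s(y,z):=\nabla\ln p_\theta(y,z)|_{\theta=\theta_0}$, $\ I(y):=\int (ss^{\top}p_{\theta_0})(y,z)\,dz$ and $I:=E\,I(Y_0)$.

**Assumption 2.2**

**(1). (Observation process)** *The chain $(Y_i)$ is stationary and ergodic.*

**(2). (Prior distribution)** *The functions $\pi$ and $\theta\mapsto\mu_\theta(y)$, $y\in\mathbb R^d$, are continuous and positive on $\Theta$.*

**(3). (Density regularity)** *$p_\theta(y,z)$ is positive and $C^3$ in $\theta$, and $E\|\ln p_\cdot(Y_0,Y_1)\|^3<\infty$. For each $y$, the first two $\theta$-derivatives of $p_\theta(y,\cdot)$ are dominated, for $\theta$ near $\theta_0$, by a Lebesgue integrable function.*

**(4). (Identifiability)** *$I$ is positive definite. For each $\theta\ne\theta_0$, the laws $p_\theta(y,\cdot)$ and $p_{\theta_0}(y,\cdot)$ differ for $y$ in a set of positive $\mu$-measure.*

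**(5). (Simulator)** *The fields in (ii) are $C^3$ in $\theta$. When $y$ is drawn independently from $\mu$, the following variable has moments of all orders:*

$$R:=1+\|X\|+\sup_{l\ge0}2^{3l/8}\big(\|X_{(l)}-X\|+\|X'_{(l)}-X\|\big)+\sup_{l\ge1}2^{3l/4}\|X_{(l)}+X'_{(l)}-2X_{(l-1)}\|.$$

**(6). (Spatial regularity)** *$p_{\theta_0}$ and $s$ are $C^1$ in $z$. Evaluated at $(Y_0,Y_1)$, $s$ has moments of all orders, and $\nabla_z\ln p_{\theta_0}$ and $\nabla_zs$ are square integrable.*

**Remark 2.3** Unlike [16], we need no mixing rate, no Gaussian moment of the data, no quantitative lower bound on a density, and no condition on the density of the approximating scheme. We do use a third derivative in $\theta$ and the moment and coupling conditions in (5) and (6), so neither set of hypotheses contains the other. Section 5.2 verifies (3), (5) and (6) for elliptic diffusions.

**Theorem 2.4** *Suppose that Assumption 2.2 (1)–(5) holds, and let $f\in C^1(\Theta)$.*

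**(i). (Fixed parameters)** *Let $(n_i,h_i,m_i)$ be constant; $n=m=1$ is allowed. There is a finite constant $\sigma\ge0$ such that*

$$\sqrt N\big(\hat E_N[f]-f(\theta_0)\big)\Rightarrow\mathcal N(0,\sigma^2),\qquad \limsup_{N\to\infty}\sqrt{\frac N{2\ln\ln N}}\,\big|\hat E_N[f]-f(\theta_0)\big|=\sigma\quad a.s. \tag{2.4}$$

**(ii). (Arbitrarily slow growth)** *Let*

$$n_i\to\infty,\qquad \ln n_i=o(\ln i),\qquad h_i=n_i^{-1/(d+4)},\qquad n_i^2\le m_i<2n_i^2. \tag{2.5}$$

*Then (2.4) holds for both $\hat E_N[f]$ and $E_N[f]$, with $\sigma^2=\nabla f(\theta_0)^\top I^{-1}\nabla f(\theta_0)$. Moreover, in probability,*

$$\sqrt N\,\big|E_N[f]-\hat E_N[f]\big|+\|\Pi_N-\hat\Pi_N\|_{TV}\longrightarrow0. \tag{2.6}$$

**(iii). (Almost sure approximation)** *Suppose, in addition to (2.5), that (6) holds and that $n_i\ge(\ln\ln i)^b$ for large $i$, where $b>(d+4)/2$. Then (2.6) holds almost surely. In particular, there is a finite random variable $\Xi$ such that*

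$$\big|E_N[f]-\hat E_N[f]\big|\le\frac{\Xi}{\sqrt N}\quad\text{for all }N,\ a.s.$$

**Remark 2.5** Theorem 2.5 of [16] also states that the exact and approximate estimators are each within $O(N^{-1/2})$ of $f(\theta_0)$ almost surely. This cannot be retained when $\nabla f(\theta_0)\ne0$, as the mean of a Gaussian sample already shows. The weak convergence used for Proposition 3.1 (ii) of [16] gives tightness, but not boundedness along almost every path. The exact almost sure rate is the one in (2.4).

## 3 Proof of Theorem 2.4

Let $\mathcal F_i$ be generated by $Y_0,\dots,Y_i$ and the simulations with index at most $i$. Write $\tau:=\theta-\theta_0$, and define $\Phi_i$ and $J_i$ by

$$\Phi_i(\theta,Y_{i-1}):=E[\hat S_i(\theta)\mid\mathcal F_{i-1}],\qquad J_i(y):=-\nabla^2\Phi_i(\theta_0,y).$$

With all sums over $1\le i\le N$, set

$$\begin{aligned}
\ell_N(\theta)&:=\sum\ln p_\theta(Y_{i-1},Y_i),& G_N&:=\nabla\ell_N(\theta_0),& H_N&:=\sum I(Y_{i-1}),\\
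\hat\ell_N(\theta)&:=\sum\hat S_i(\theta),& \hat G_N&:=\nabla\hat\ell_N(\theta_0),& \hat H_N&:=\sum J_i(Y_{i-1}).
\end{aligned}$$

**Proposition 3.1** *Suppose that Assumption 2.2 (1)–(5) holds, and that the parameters are constant or satisfy (2.5). Then $G_N$ and $\hat G_N$ are square integrable martingales, and the following statements hold almost surely.*

**(i).** *For large $N$, $\ \ell_N(\theta)-\ell_N(\theta_0)\le-N^{1/6}$ whenever $|\tau|>N^{-2/5}$. The same holds for $\hat\ell_N$.*

**(ii).** *$G_N=O(N^{0.55})$ and, uniformly for $|\tau|\le N^{-2/5}$,*

$$\ell_N(\theta)-\ell_N(\theta_0)=\tau^\top G_N-\tfrac12\tau^\top H_N\tau+o(1).$$

*The same holds for $(\hat\ell_N,\hat G_N,\hat H_N)$. Also $H_N/N\to I$. For constant parameters, $\hat H_N/N$ tends to a deterministic positive definite matrix $J$.*

**(iii).** *Under (2.5), $\hat H_N-H_N=o(N)$ and $\hat G_N-G_N=o(\sqrt{N\ln\ln N})$. Moreover $E|\hat G_N-G_N|^2=o(N)$.*

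**(iv).** *Under the hypotheses of Theorem 2.4 (iii), $\hat H_N-H_N=o(N/\ln\ln N)$ and $\hat G_N-G_N=o(\sqrt N)$.*

We prove the proposition in Section 4, and first deduce the theorem from it.

*Proof of Theorem 2.4.* Put $\vartheta_N:=\theta_0+H_N^{-1}G_N$ and $\hat\vartheta_N:=\theta_0+\hat H_N^{-1}\hat G_N$. Under (2.5) put $J:=I$, so that $\hat H_N/N\to J$ in all cases.

Under $\hat\Pi_N$, the density of $u:=\sqrt N(\theta-\hat\vartheta_N)$ is proportional to

$$\pi(\theta)\exp\big\{\hat\ell_N(\theta)-\hat\ell_N(\theta_0)-\tfrac12\hat G_N^\top\hat H_N^{-1}\hat G_N\big\}.$$

By Proposition 3.1 (ii), this equals $(\pi(\theta_0)+o(1))\exp\{-u^\top\hat H_Nu/(2N)\}$ uniformly on a ball of radius $N^{0.1}$ whose center is $O(N^{0.05})$. By Proposition 3.1 (i), it is $O(e^{-N^{1/6}})$ on the rest of the range of $u$, where $|u|=O(\sqrt N)$. Dominated convergence shows that the density of $u$ tends to that of $\mathcal N(0,J^{-1})$ in $L^1((1+|u|)du)$.

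The function $\sqrt N\{f(\hat\vartheta_N+u/\sqrt N)-f(\hat\vartheta_N)\}$ is bounded by $C|u|$ and tends to $\nabla f(\theta_0)^\top u$, which has mean zero under the limit law. The same argument applies to $\Pi_N$, with weight $\mu_\theta(Y_0)\pi(\theta)$ and matrix $I$. Hence, almost surely,

$$\hat E_N[f]=f(\hat\vartheta_N)+o(N^{-1/2}),\qquad E_N[f]=f(\vartheta_N)+o(N^{-1/2}). \tag{3.1}$$

Under (2.5) the two limit laws coincide. The left side of (2.6) is then at most

$$C\sqrt N\,|\hat\vartheta_N-\vartheta_N|+o(1). \tag{3.2}$$

A real martingale $M_N$ with stationary ergodic increments of variance $\sigma^2<\infty$ satisfies $M_N/\sqrt N\Rightarrow\mathcal N(0,\sigma^2)$ (Billingsley [3]) and $\limsup|M_N|/\sqrt{2N\ln\ln N}=\sigma$ a.s. (Stout [26]). Applying this to linear forms in $G_N$ and using (3.1) gives the assertions about $E_N[f]$.

For constant parameters, the increments of $\hat G_N$ are also stationary and ergodic, because an ergodic sequence paired with an independent i.i.d. sequence is ergodic. This proves (i), with $\sigma^2=E\big[(\nabla f(\theta_0)^\top J^{-1}\nabla\hat S_1(\theta_0))^2\big]$.

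For the other parts, write

$$\hat\vartheta_N-\vartheta_N=\hat H_N^{-1}\big\{(\hat G_N-G_N)-(\hat H_N-H_N)H_N^{-1}G_N\big\}.$$

Here $G_N=O_P(\sqrt N)$, and $G_N=O(\sqrt{N\ln\ln N})$ a.s. By Proposition 3.1 (iii), the difference is $o_P(N^{-1/2})$ and almost surely $o(\sqrt{\ln\ln N/N})$. By Proposition 3.1 (iv), it is almost surely $o(N^{-1/2})$ under the hypotheses of part (iii). Parts (ii) and (iii) now follow from (3.1) and (3.2). ■

## 4 Proof of Proposition 3.1

Sections 4.1–4.3 concern a single term with arbitrary $(n,h,m)$. We take $i=1$, omit this index, and write $E_y$ for expectation given $Y_0=y$. Let $S:=F(\mathbf X)$ be the criterion computed from exact simulations, and let $R_0,\dots,R_n$ be the copies of $R$.

Throughout, $\varepsilon>0$ is arbitrarily small and may be renamed. Constants $C$ and $\mu$-integrable functions $V$ may depend on $\varepsilon$, but not on $(n,h,m)$. Statements involving $y$ hold for $\mu$-almost every $y$. We often use, for $W\ge0$,

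$$E_y[W;\,W>n^\varepsilon]\le n^{-1}E_yW^{1+1/\varepsilon}. \tag{4.1}$$

For example, $\bar R:=\max_jR_j$ satisfies $E_y\bar R^{\,r}\le n^\varepsilon V(y)$ for each fixed $r$.

### 4.1 The discretization

**Lemma 4.1** *We have $E_y\hat S(\theta)=E_yS(\theta)$, $\ E\|\hat S\|^{9/4}\le C(n/h)^C$, and*

$$E_y|\nabla\hat S(\theta_0)-\nabla S(\theta_0)|^2\le V(y)\,n^\varepsilon\big(h^{-4}m^{-3/4}+h^{-6}m^{-3/2}\big).$$

*Proof.* Let $k_1,\dots,k_n\in[0,1]$ have sum $\Sigma$. For a set $B$ of at most five indices and $1\le a\le6$,

$$\int_0^1t^{a-1}\prod_{j\notin B}(1-tk_j)\,dt\le e^5\int_0^1t^{a-1}e^{-t\Sigma}\,dt\le\frac C{(1+\Sigma)^a}. \tag{4.2}$$

The functions $L$ and $A$ are affine in each weight $k_j=k(x_j-z)$. By (4.2), their derivatives with respect to $a$ distinct weights, $1\le a\le5$, are at most $C(1+\Sigma)^{-a}$ in modulus. A derivative of $k$ of order $r\le5$ is bounded by $Ch^{-r}k^{1-\varepsilon}$, and $\sum_jk_j^{1-\varepsilon}\le n^\varepsilon(1+\Sigma)$ by Hölder's inequality.

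It follows that, for $1\le r\le5$, the sum of the moduli of all partial derivatives of $F$ of order $r$ is at most $Cn^\varepsilon h^{-r}$. For the second term of (2.2), one applies the argument in the variables $x_j-x_0$. Also $0\le F\le n+1$.

Put $\mathbf x=\mathbf X_{(l-1)}$, $\mathbf a=\mathbf X_{(l)}-\mathbf x$ and $\mathbf a'=\mathbf X'_{(l)}-\mathbf x$. Taylor's formula gives

$$2D_l=F'(\mathbf x)(\mathbf a+\mathbf a')+\int_0^1(1-t)\big\{F''(\mathbf x+t\mathbf a)[\mathbf a,\mathbf a]+F''(\mathbf x+t\mathbf a')[\mathbf a',\mathbf a']\big\}dt.$$

Differentiate this identity in $\theta$, and do the same with the first order formula for $F(\mathbf X_{(l)})-F(\mathbf X)$. For $j\le3$ we obtain

$$\|D_l\|_j\le Cn^\varepsilon h^{-j-2}\bar R^5\,2^{-3l/4},\qquad \|F(\mathbf X_{(l)})-S\|_j\le Cn^\varepsilon h^{-j-1}\bar R^5\,2^{-3l/8}.$$

Likewise $\|S\|\le Cnh^{-3}\bar R^3$.

Since $\Lambda$ is independent of the other variables,

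$$E_y\|D_{l_0+\Lambda}/w_\Lambda\|_j^r=\sum_{l\ge1}w_l^{1-r}E_y\|D_{l_0+l}\|_j^r,$$

and $\sum_lw_l^{1-r}2^{-3rl/4}<\infty$ for $r<5/2$. The choices $(j,r)=(3,9/4)$ and $(j,r)=(1,2)$ give the two moment bounds.

Finally, $E_yD_l=E_yF(\mathbf X_{(l)})-E_yF(\mathbf X_{(l-1)})$. Hence $E_y\hat S=E_yF(\mathbf X_{(l_0)})+\sum_{l>l_0}E_yD_l=E_yS$. ■

In particular $\Phi(\cdot,y)\in C^3(\Theta)$, and its derivatives may be taken under the expectation.

### 4.2 The mean of the criterion

Fix $y$ and put

$$q_\theta(z):=E_yk(X(\theta)-z)\in(0,1],\qquad q:=q_{\theta_0},\qquad Z:=Y_1+hU.$$

We abbreviate $s(y,Y_1)$ to $s$, and set $\bar s(Z):=E_y[s\mid Z]$. The variable $Z$ has density $q/v$, and $\nabla q_\theta|_{\theta_0}=q\bar s$ by Assumption 2.2 (3). With $K$ the standard normal density on $\mathbb R^d$, let

$$\Gamma(\theta,y):=\big\|K*\big(p_\theta(y,\cdot)-p_{\theta_0}(y,\cdot)\big)\big\|_{L^2}^2.$$

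The next lemma is the reason that no bias accumulates.

**Lemma 4.2** *For all $(n,h,m)$ and all $\theta\in\Theta$,*

$$\Phi(\theta_0,y)-\Phi(\theta,y)\ge\tfrac v2\,\Gamma(\theta,y). \tag{4.3}$$

*Moreover, $\nabla\Phi(\theta_0,y)=0$ and $J(y)=E_y\big[\{1-(1-q(Z))^n\}\,\bar s(Z)\bar s(Z)^\top\big]$.*

*Proof.* Let $g(u):=\{1-(1-u)^n\}/u=\sum_{j=0}^{n-1}(1-u)^j$. Then $g\ge1$ on $[0,1]$.

At $\mathbf x=\mathbf X(\theta)=(X_0,\dots,X_n)(\theta)$ and fixed $z$, the product in (2.1) has mean $(1-tq_\theta(z))^n$. Therefore

$$E_yL(\mathbf X(\theta),z)=\int_0^{q_\theta(z)}g(u)\,du,\qquad q_\theta(z)\,E_yA(\mathbf X(\theta),z)=\int_0^{q_\theta(z)}\{1-ug(u)\}\,du. \tag{4.4}$$

The points $Z$ and $X_0(\theta)+hU$ are independent of $X_1,\dots,X_n$, and have densities $q/v$ and $q_\theta/v$. By Lemma 4.1 and $\int q_\theta=v$,

$$\Phi(\theta,y)=1+\frac1v\int\!\!\int_0^{q_\theta(z)}\{q(z)-u\}\,g(u)\,du\,dz.$$

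Consequently

$$\Phi(\theta_0,y)-\Phi(\theta,y)=\frac1v\int(q_\theta-q)^2\int_0^1t\,g\big(q+t(q_\theta-q)\big)\,dt\,dz. \tag{4.5}$$

The right side is at least $\frac v2\|(q_\theta-q)/v\|_{L^2}^2$. The function $(q_\theta-q)/v$ is the convolution of $p_\theta-p_{\theta_0}$ with a Gaussian density of variance $h^2\le1$, and further Gaussian convolution does not increase the $L^2$ norm. This proves (4.3).

The map $x\mapsto k(x-\cdot)$ has bounded derivatives of all orders as a map into $L^2$. By Assumption 2.2 (5), $q_\theta-q=q\,\tau^\top\bar s+o(|\tau|)$ in $L^2$, and $q_\theta\to q$ uniformly as $\tau\to0$. Thus (4.5) equals

$$\frac1{2v}\int g(q)\,q^2(\tau^\top\bar s)^2\,dz+o(|\tau|^2),$$

which gives the remaining assertions. ■

### 4.3 The gradient of the criterion

Define

$$\beta(y):=E_y|s-\bar s(Z)|^2+E_y\frac{|s|^2}{1+nq(Z)}.$$

Since $Z$ has the law of $X(\theta_0)+hU$, Markov's inequality bounds the probability of $|Z|>n^\varepsilon$ by $V(y)/n$. On the ball $|z|\le n^\varepsilon$ we use $(q/v)/(1+nq)\le1/(nv)$. This gives

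$$E_y\frac1{1+nq(Z)}\le\frac{V(y)\,n^\varepsilon}{nh^d}. \tag{4.6}$$

**Lemma 4.3** *We have $|J(y)-I(y)|\le\beta(y)$ and*

$$E_y|\nabla S(\theta_0)-s|^2\le C\beta(y)+\frac{V(y)\,n^\varepsilon}{nh^{d+2}}.$$

*Proof.* By Lemma 4.2,

$$I(y)-J(y)=E_y\big[(s-\bar s)(s-\bar s)^\top\big]+E_y\big[(1-q(Z))^n\,\bar s\bar s^\top\big].$$

The first claim follows from Jensen's inequality and $(1-q)^n\le(1+nq)^{-1}$.

For the second, write $S=L+A$ as in (2.2). Let $\mathcal G$ be generated by $Y_1$, $U$ and the copy with index $0$. All gradients below are total gradients at $\theta_0$. By (4.4),

$$E_y[\nabla L\mid\mathcal G]=\{1-(1-q(Z))^n\}\,\bar s(Z),$$

and the mean square distance of this vector from $s$ is at most $2\beta(y)$. It remains to bound the conditional variance of $\nabla L$ and the second moment of $\nabla A$.

Let $\zeta(\theta):=Z$ when treating $L$, and $\zeta(\theta):=X_0(\theta)+hU$ when treating $A$. In both cases $\zeta$ is $\mathcal G$-measurable and $\zeta(\theta_0)$ has density $q/v$. Put

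$$k_j:=k(X_j-\zeta),\qquad \Sigma:=\sum_{j=1}^nk_j,\qquad T:=\sum_{j=1}^n|\nabla k_j|,\qquad Q:=\sum_{j=1}^n\frac{|\nabla k_j|^2}{k_j}.$$

The Cauchy–Schwarz inequality gives $T^2\le\Sigma Q$. Hence, by (4.2),

$$|\nabla A|^2\le\frac{CT^2}{(1+\Sigma)^4}\le\frac{CQ}{(1+\Sigma)^2}.$$

Let $L^{(j)}$ be $L$ with the $j$th factor deleted from the product. Then $L-L^{(j)}=k_j\int_0^1\prod_{j'\ne j}(1-tk_{j'})\,dt$. Using (4.2) again,

$$\sum_j|\nabla L-\nabla L^{(j)}|^2\le C\sum_j\Big\{\frac{|\nabla k_j|^2}{(1+\Sigma)^2}+\frac{k_j^2T^2}{(1+\Sigma)^4}\Big\}\le\frac{CQ}{(1+\Sigma)^2}.$$

The Efron–Stein inequality [5, Theorem 3.1] states that a square integrable function $\Psi$ of independent variables has variance at most $\sum_jE(\Psi-\Psi_j)^2$, whenever $\Psi_j$ does not depend on the $j$th variable. We apply it to each coordinate of $\nabla L$, conditionally on $\mathcal G$. Both remaining quantities are thus bounded by $CE_y[Q/(1+\Sigma)^2]$, with the respective choice of $\zeta$.

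Put $\lambda:=nq(\zeta(\theta_0))$. Given $\mathcal G$, the variable $\Sigma':=\Sigma-k_1$ is independent of the first copy. It is a sum of independent $[0,1]$-valued variables, with mean $\lambda'\ge\lambda-1$. Chernoff's bound $P(\Sigma'\le\lambda'/2\mid\mathcal G)\le e^{-\lambda'/8}$ yields $E_y[(1+\Sigma')^{-2}\mid\mathcal G]\le C(1+\lambda)^{-2}$.

Next, $|\nabla k_1|\le Ch^{-2}k_1|X_1-\zeta|R_0R_1$. By Bayes' formula,

$$nE_y\Big[\frac{|\nabla k_1|^2}{k_1}\,\Big|\,\mathcal G\Big]\le\frac{C\lambda W}{h^2},\qquad W:=R_0^2\,\psi(\zeta(\theta_0)),$$

where $\psi(z):=E_y[\,|U|^2R_1^2\mid X_1(\theta_0)+hU=z\,]$. The variable $\zeta(\theta_0)$ has the same law as $X_1(\theta_0)+hU$. Jensen's inequality therefore gives, for each $r\ge1$,

$$E_yW^r\le E_yR_0^{4r}+E_y(|U|R_1)^{4r}\le V(y).$$

Combining these bounds with (4.1) and (4.6),

$$E_y\frac Q{(1+\Sigma)^2}\le\frac C{h^2}\,E_y\frac W{1+\lambda}\le\frac{V(y)\,n^\varepsilon}{nh^{d+2}}.\qquad■$$

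**Lemma 4.4** *Let $h=n^{-1/(d+4)}$. Then $\beta(y)\le2\operatorname{tr}I(y)$, and $\beta(y)\to0$ as $n\to\infty$. Under Assumption 2.2 (6), $\beta(y)\le V(y)\,n^\varepsilon h^2$.*

*Proof.* The first bound is immediate. The second term of $\beta$ tends to zero by (4.6) and the integrability of $|s|^2$. Under (6), it is at most $V(y)n^\varepsilon/(nh^d)=V(y)n^\varepsilon h^4$, by (4.1) and (4.6).

For any bounded function $\phi$, the first term of $\beta$ is at most

$$E_y|s-\phi(Z)|^2\le2E_y|s-\phi(Y_1)|^2+2E_y|\phi(Y_1+hU)-\phi(Y_1)|^2. \tag{4.7}$$

Bounded Lipschitz functions are dense in $L^2(p_{\theta_0}(y,z)dz)$, so this term also tends to zero.

Under (6), take for $\phi$ the coordinatewise truncation of $s(y,\cdot)$ at $\pm n^\varepsilon$. The first term on the right of (4.7) is then at most $V(y)/n$. With $u:=p_{\theta_0}(y,\cdot)^{1/2}$, write

$$u\,\{\phi(\cdot+a)-\phi\}=\{(u\phi)(\cdot+a)-u\phi\}-\phi(\cdot+a)\{u(\cdot+a)-u\}.$$

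Apply the inequality $\|\chi(\cdot+a)-\chi\|_{L^2}\le|a|\,\|\nabla_z\chi\|_{L^2}$ to $\chi=u\phi$ and $\chi=u$, and average over $a=hU$. The last term of (4.7) is at most

$$Ch^2n^{2\varepsilon}E_y\big[|\nabla_z\ln p_{\theta_0}|^2+|\nabla_zs|^2\big]\le V(y)\,n^{2\varepsilon}h^2.\qquad■$$

### 4.4 Proof of Proposition 3.1 (i) and (ii)

In both regimes $n_i/h_i\le Ci^{o(1)}$. Thus $E\|\hat S_i\|^{9/4}\le Ci^{o(1)}$ by Lemma 4.1. Put

$$M_N:=\hat\ell_N-\sum_{i\le N}\Phi_i(\cdot,Y_{i-1}).$$

By Lemma 4.2, $\hat G_N=\nabla M_N(\theta_0)$ and $\nabla^2\hat\ell_N(\theta_0)+\hat H_N=\nabla^2M_N(\theta_0)$. Both are square integrable martingales. So are $G_N$ and $\nabla^2\ell_N(\theta_0)+H_N$, as one sees by differentiating $\int p_\theta(y,z)\,dz=1$ twice.

By Lemma 6.1, almost surely these four martingales are $O(N^{1/2+\varepsilon})$, and

$$\|\ell_N\|+\|\hat\ell_N\|+\|M_N\|=O(N^{1+\varepsilon}).$$

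For $|\tau|\le N^{-2/5}$, the error in either expansion of (ii) is therefore $O(N^{1/2+\varepsilon-4/5}+N^{1+\varepsilon-6/5})=o(1)$. The limits of $H_N/N$ and, for constant parameters, of $\hat H_N/N$ come from the ergodic theorem. Positivity of the latter limit is shown below.

For (i) we use the following consequence of Taylor's formula and compactness.

(★) Suppose that $\gamma_N\to\gamma$ in $C^2(\Theta)$, and that each $\gamma_N$ vanishes at $\theta_0$ together with its gradient. If $\gamma>0$ off $\theta_0$ and $\nabla^2\gamma(\theta_0)$ is positive definite, then $\gamma_N(\theta)\ge c|\tau|^2$ on $\Theta$ for some $c>0$ and all large $N$.

First take $\gamma_N:=-\{\ell_N-\ell_N(\theta_0)-\tau^\top G_N\}/N$. By the ergodic theorem in the separable Banach space $C^2(\Theta)$, it converges to the averaged Kullback–Leibler divergence, whose Hessian at $\theta_0$ is $I$. Assumption 2.2 (4) and (★) give

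$$\ell_N(\theta)-\ell_N(\theta_0)\le-cN|\tau|^2+|G_N||\tau|. \tag{4.8}$$

Next take $\gamma_N:=N^{-1}\sum_{i\le N}\Gamma(\cdot,Y_{i-1})$. Since $K*p_\theta(y,\cdot)=E_yK(\cdot-X(\theta))$, Assumption 2.2 (5) implies $E\|\Gamma(\cdot,Y_0)\|_2<\infty$. Thus $\gamma_N\to\gamma:=E\,\Gamma(\cdot,Y_0)$ in $C^2(\Theta)$. Convolution with $K$ is injective on $L^1$. Hence (4) implies that $\gamma>0$ off $\theta_0$, and that

$$a^\top\nabla^2\gamma(\theta_0)\,a=2E\big\|K*(a^\top s\,p_{\theta_0})(Y_0,\cdot)\big\|_{L^2}^2>0\qquad(a\ne0).$$

For constant parameters, (4.3) now gives $E\,J_1(Y_0)\ge\frac v2\nabla^2\gamma(\theta_0)>0$, which completes (ii). In both regimes, (4.3) and (★) give

$$\sum_{i\le N}\{\Phi_i(\theta,Y_{i-1})-\Phi_i(\theta_0,Y_{i-1})\}\le-N^{1-o(1)}|\tau|^2. \tag{4.9}$$

It remains to control $M_N$ uniformly in $\theta$. Lemma 6.1, applied in $L^2(\Theta)$, gives $\|\nabla^2M_N\|_{L^2(\Theta)}=O(N^{1/2+\varepsilon})$. Averaging over the part of $\Theta$ within a small distance $\rho$ of a given point shows that

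$$\sup_\Theta|\nabla^2M_N|\le C\rho^{-\nu/2}\|\nabla^2M_N\|_{L^2(\Theta)}+C\rho\|M_N\|.$$

For $\rho=N^{-1/(\nu+2)}$, the right side is $O(N^{1-1/(\nu+2)+\varepsilon})$. Taylor's formula for $M_N$ and (4.9) then yield

$$\hat\ell_N(\theta)-\hat\ell_N(\theta_0)\le-N^{1-o(1)}|\tau|^2+|\hat G_N||\tau|. \tag{4.10}$$

For $|\tau|>N^{-2/5}$, the right sides of (4.8) and (4.10) are at most $-N^{1/5-o(1)}$. This proves (i). ■

### 4.5 Proof of Proposition 3.1 (iii) and (iv)

Under (2.5), $1/(nh^{d+2})=h^2=n^{-2/(d+4)}$ and $m\ge h^{-10}$. Write $\beta_n$ for $\beta$, and put $\xi_i:=\nabla\hat S_i(\theta_0)-s(Y_{i-1},Y_i)$. Lemmas 4.1 and 4.3 give

$$|J_i(Y_{i-1})-I(Y_{i-1})|+E\big[|\xi_i|^2\mid\mathcal F_{i-1}\big]\le\delta_{n_i}(Y_{i-1}),$$

where $\delta_n:=C\beta_n+Vn^{\varepsilon-2/(d+4)}$. Thus $\mathcal V_N:=\sum_{i\le N}\delta_{n_i}(Y_{i-1})$ bounds both $|\hat H_N-H_N|$ and the predictable variation of $\hat G_N-G_N=\sum_{i\le N}\xi_i$.

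By Lemma 4.4, $\delta_n\to0$ almost everywhere and $\sup_n\delta_n$ is integrable. Hence $E\mathcal V_N=o(N)$. The ergodic theorem also gives, for every $n'$,

$$\limsup_N\frac{\mathcal V_N}N\le E\sup_{n\ge n'}\delta_n(Y_0)\quad a.s.$$

Letting $n'\to\infty$ shows that $\mathcal V_N=o(N)$ a.s. Since $E|\xi_i|^{9/4}\le Ci^{o(1)}$, Lemma 6.2 with $\kappa_N=1$, applied to each coordinate, completes (iii).

For (iv), Lemma 4.4 gives $\delta_n\le Vn^{\varepsilon-2/(d+4)}$. Choose $\varepsilon$ so that $b':=b\,\{2/(d+4)-\varepsilon\}>1$. Splitting the sum at $i=\sqrt N$ and using the ergodic theorem,

$$\mathcal V_N=O(\sqrt N)+O\big(N(\ln\ln N)^{-b'}\big)=o(N/\ln\ln N)\quad a.s.$$

Lemma 6.2 with $\kappa_N=1/\ln\ln N$ completes the proof. ■

## 5 Parameter Tuning

### 5.1 Lower bound for the number of simulations

The growth condition in Theorem 2.4 (iii) cannot be removed by choosing another estimator. Take $\Theta=[-1,1]$, the uniform prior and $f(\theta)=\theta$. For $c\in(-1,1)$, consider the model with exact simulator

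$$X^y(\theta)=\theta+c+\eta,\qquad\eta\sim\mathcal N(0,1),\qquad\theta_0=-c.$$

Each of these models satisfies Assumption 2.2, and the data are i.i.d. $\mathcal N(0,1)$ for every $c$.

A *black-box procedure with budget $(B_N)$* is a sequence of statistics $T_N$, given by measurable rules that do not depend on $c$. The statistic $T_N$ may use the data, independent randomization, and the first $B_N$ members of an i.i.d. sequence of copies of the whole field $X$. Our estimator is such a procedure, with $B_N=\sum_{i\le N}(n_i+1)$.

**Theorem 5.1** *Let $(B_N)$ be deterministic with $B_N=o(N\ln\ln N)$. For every black-box procedure with this budget and for Lebesgue almost every $c\in(-1,1)$,*

$$\limsup_{N\to\infty}\sqrt N\,|T_N-E_N[f]|=\infty\quad a.s.$$

The iterated logarithm arises here as it does in Farrell's lower bound for sequential tests [8].

*Proof.* Let $\bar Y_N:=N^{-1}\sum_{i=1}^NY_i$. By (3.1), $E_N[f]=\bar Y_N-c+o(N^{-1/2})$ a.s. It is therefore enough to prove that $\limsup\sqrt N|\hat c_N-c|=\infty$, where $\hat c_N:=\bar Y_N-T_N$.

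A copy of the field reveals only the number $c+\eta$. Let $c$ now be standard normal, independent of the data, the randomization and the variables $\eta$. Fix $\kappa>0$, and for large $j$ put

$$N_j:=j^j,\qquad b_j:=\lceil\kappa N_j\ln\ln N_j\rceil\ge B_{N_j},\qquad x_j:=\sqrt{\ln j/b_j}\sim(\kappa N_j)^{-1/2}.$$

Let $\mathcal H_j$ be generated by all the data, the randomization and the first $b_j$ copies. Put $c_j:=E[c\mid\mathcal H_j]$. Then $c-c_j\sim\mathcal N(0,1/(b_j+1))$. The increment $c_{j+1}-c_j$ is centered normal and independent of $\mathcal H_j$. Its variance is $(1+o(1))/b_j$, because $b_{j+1}\ge jb_j$ for large $j$.

Among intervals of a given length, the centered one has the largest probability under a centered normal law. Since $\hat c_{N_j}$ is $\mathcal H_j$-measurable,

$$P\big(|\hat c_{N_j}-c_{j+1}|>x_j\mid\mathcal H_j\big)\ge P\big(|c_{j+1}-c_j|>x_j\big)=j^{-1/2+o(1)}.$$

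The event on the left belongs to $\mathcal H_{j+1}$. By Lévy's conditional Borel–Cantelli lemma, it occurs infinitely often almost surely.

On the other hand, $P(|c-c_{j+1}|>x_j/2)\le2e^{-j\ln j/8}$ is summable. Therefore $\limsup\sqrt N|\hat c_N-c|\ge1/(2\sqrt\kappa)$ a.s. Let $\kappa\downarrow0$ along a sequence and apply Fubini's theorem. ■

### 5.2 Assumption 2.2 for diffusions

Let $X^y(\theta)$ be the value at a fixed time $\Delta>0$ of the solution of

$$d\mathsf X_t=\mathsf b(\theta,\mathsf X_t)\,dt+\mathsf a(\theta,\mathsf X_t)\,d\mathsf W_t,\qquad\mathsf X_0=y\in\mathbb R^d.$$

Let $X_{(l)}$ be the Milstein scheme with $2^l$ equal steps and with the Lévy areas omitted. For $l\ge1$, obtain $X'_{(l)}$ by exchanging the two Brownian increments within each step of level $l-1$. Put $X'_{(0)}:=X_{(0)}$.

**Lemma 5.2** *Suppose that $\mathsf b$ and $\mathsf a$ are smooth in $(\theta,x)$ and bounded together with all their derivatives, that $\mathsf a\mathsf a^\top$ is uniformly positive definite, and that $\mu$ has moments of all orders. Then Assumption 2.2 (3), (5) and (6) hold.*

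*Proof.* Giles and Szpruch [13, Section 4] prove that, for fixed $\theta$ and in every $L^r(P)$,

$$X_{(l)}-X=O(2^{-l/2}),\qquad X_{(l)}-X'_{(l)}=O(2^{-l/2}),\qquad X_{(l)}+X'_{(l)}-2X_{(l-1)}=O(2^{-l}).$$

The constants are uniform in $(\theta,y)$, since the bounds on the coefficients are uniform in $\theta$ and unchanged when $y$ is translated to the origin.

Each $\theta$-derivative of the solution, or of a scheme, solves a linear equation or recursion whose forcing is polynomial in the lower derivatives. By induction, with the Burkholder and Gronwall inequalities, it is bounded in every $L^r(P)$ uniformly in $(\theta,y,l)$.

For an integer $j>10(3+\nu/2)$, Sobolev embedding and interpolation give

$$\|\chi\|\le C\|\chi\|_{L^2(\Theta)}^{9/10}\|\chi\|_{H^j(\Theta)}^{1/10}.$$

By Hölder's inequality, the $C^3$ norms of the three differences above are $O(2^{-0.45l})$, $O(2^{-0.45l})$ and $O(2^{-0.9l})$ in every $L^r(P)$. Bounding the suprema in $R$ by sums, and using the moments of $\mu$ for $\|X\|$, proves (5).

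For (3) and (6) we use two classical facts, both uniform in $(\theta,y)$. The first is the two-sided Gaussian bound (see Aronson [1])

$$C^{-1}e^{-C|z-y|^2}\le p_\theta(y,z)\le Ce^{-|z-y|^2/C}.$$

The second follows from Malliavin's integration by parts formula [22, Chapter 2]. If $\Psi$ ranges over a bounded subset of $\mathbb D^\infty$, the measures $E[\Psi;X^y(\theta)\in dz]$ have uniformly bounded continuous densities $p^\Psi$. Each derivative $\partial p$ of $p$ in $(\theta,z)$ is of this form.

Hölder's inequality, applied on shrinking balls, gives $|p^\Psi|\le(p^{\Psi^r})^{1/r}p^{1-1/r}$ for even $r$. Hence $|\partial p|\le C_\varepsilon p^{1-\varepsilon}$. The Gaussian upper bound now supplies the domination required in (3). The lower bound shows that $\ln p_\theta$ and each of its derivatives in $(\theta,z)$ are bounded by $C_\varepsilon e^{\varepsilon|z-y|^2}$, uniformly in $\theta$, for every $\varepsilon>0$. Since $Y_1-Y_0$ has Gaussian tails, all the moments in (3) and (6) are finite. ■

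### 5.3 Conclusion: Tuning for $n$, $h$ and $m$

Theorem 2.4, Lemma 5.2 and the cost $O(n_im_i)$ of one term give the following result.

**Theorem 5.3** *Let the diffusion satisfy the hypotheses of Lemma 5.2 and Assumption 2.2 (1), (2) and (4). Fix $b>(d+4)/2$ and take*

$$n_i=\big\lceil(\ln\ln(i+15))^b\big\rceil,\qquad h_i=n_i^{-1/(d+4)},\qquad n_i^2\le m_i<2n_i^2.$$

*Then, almost surely, $\|\Pi_N-\hat\Pi_N\|_{TV}\to0$ and $|E_N[f]-\hat E_N[f]|=o(N^{-1/2})$ for every $f\in C^1(\Theta)$. One evaluation of the simulated log-likelihood takes $O(N(\ln\ln N)^{3b})$ steps on average.*

**Remark 5.4** For $d=1$, any exponent $b>5/2$ is sufficient, while Theorem 5.1 rules out every $b<1$ for black-box procedures. We have not determined the best exponent between these values.

## 6 Appendix

**Lemma 6.1** *Let $\xi_i$ be martingale differences in a separable Hilbert space with $E|\xi_i|^2\le Ci^{o(1)}$. Let $\eta_i\ge0$ satisfy $E\eta_i\le Ci^{o(1)}$. Then, for every $\varepsilon>0$, almost surely*

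$$\sum_{i\le N}\xi_i=O(N^{1/2+\varepsilon}),\qquad\sum_{i\le N}\eta_i=O(N^{1+\varepsilon}).$$

*Proof.* The martingale $\sum i^{-1/2-\varepsilon}\xi_i$ is bounded in $L^2$, and $\sum i^{-1-\varepsilon}\eta_i$ has finite mean. Both series converge almost surely, and Kronecker's lemma applies. ■

**Lemma 6.2** *Let $\xi_i$ be real martingale differences with $E|\xi_i|^{9/4}\le Ci^{o(1)}$. Let $\kappa_N=1$ or $\kappa_N=1/\ln\ln N$. If $\sum_{i\le N}E[\xi_i^2\mid\mathcal F_{i-1}]=o(\kappa_NN)$ a.s., then*

$$\sum_{i\le N}\xi_i=o\big(\sqrt{\kappa_NN\ln\ln N}\big)\quad a.s.$$

*Proof.* Let $\xi_i'$ be $\xi_i\mathbf 1(|\xi_i|\le i^{0.45})$ minus its conditional mean. Then $E|\xi_i-\xi_i'|\le Ci^{-0.5625+o(1)}$. Hence $\sum i^{-0.45}|\xi_i-\xi_i'|<\infty$ a.s., and so $\sum_{i\le N}|\xi_i-\xi_i'|=O(N^{0.45})$.

For $i\le N$ we have $|\xi_i'|\le2N^{0.45}$, and the conditional variance of $\xi_i'$ is at most that of $\xi_i$. Freedman's inequality [10] gives

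$$P\Big(\max_{j\le N}\Big|\sum_{i\le j}\xi_i'\Big|\ge x,\ \ \sum_{i\le N}E[\xi_i^2\mid\mathcal F_{i-1}]\le a\Big)\le2\exp\Big(-\frac{x^2}{2a+4N^{0.45}x}\Big).$$

Take $a=\varepsilon\kappa_NN$ and $x=2\sqrt{a\ln\ln N}$. The right side is $2(\ln N)^{-2+o(1)}$, which is summable over the powers of two. By the Borel–Cantelli lemma,

$$\limsup_N\frac{|\sum_{i\le N}\xi_i|}{\sqrt{\kappa_NN\ln\ln N}}\le2\sqrt{2\varepsilon}\quad a.s.$$

Let $\varepsilon\downarrow0$. ■
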